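# Recovering the Full Gradient from $n(k-n)$ Finite Differences of an Unknown Conservation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator with $d$ control variables and no adjoint needs $d$ finite differences to produce one gradient. A gray-box simulator also returns its space-time solution. The twin model method of Chen and Wang fits a flux to this solution and then differentiates the fitted model. This article asks how many finite differences must be added to the fit before all the others are correct. For a viscous system of $k\ge3$ conservation laws in $n<k$ space dimensions, the answer is $n(k-n)$, however large $d$ is.

In a generic initial-data control problem, any $n(k-n)$ independent sensitivities determine the whole gradient at every control value, with almost Lipschitz stability. The same number gives the exact gradient when the control is a source in an arbitrarily small region. With one sensitivity fewer, every Hölder estimate can fail. With two fewer, a twin model can match all the data exactly and still be wrong in almost every direction.

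**Notations**

- $n$: the space dimension,
- $k$: the number of equations,
- $X=[0,T]\times\Omega$: the space-time domain, with points $p=(t,x)$,
- $\partial_0=\partial_t$ and $\partial_j=\partial_{x_j}$: the derivatives,
- $c\in\mathbb R^d$: the control variables,
- $q=(q_0,\dots,q_d)$: the functions that parameterize the control,
- $F,u$: the gray-box flux and solution,
- $\tilde F,\tilde u$: the twin-model flux and solution,
- $v_1,\dots,v_m$: the observed sensitivities,
- $m_*=n(k-n)$: the critical number of sensitivities,
- $\mathcal M$: the mismatch,
- $\mathcal E$: the gradient error.

## 1. Motivation

The cost of a gradient depends on what a simulator reveals. If its code can be differentiated, one adjoint solve gives all $d$ components. If it reports only the objective, each component costs another run. Chen and Wang [1] study the simulators in between, which they call gray-box: the flux is hidden, but the space-time solution is visible. They train a *twin model* to reproduce one solution and use its adjoint in place of the missing one.

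Their inferrability theorem concerns one equation in one dimension. In their three experiments, the unknown functions have one, two and three arguments, and the space dimensions are also one, two and three. A general flux for compressible flow has more arguments than there are space dimensions. In three-dimensional gas dynamics, for example, a solution sweeps out at most four of the five dimensions of the state space, while the adjoint needs the derivative of the flux in all five.

A natural remedy is to compute a few finite differences of the solution and require the twin model to match them too. One might expect a single finite difference to supply the missing fifth direction. However, the equation sees the flux only through a divergence, which hides much more. This article shows that the correct number in this example is six, and that in general it is $n(k-n)$.

## 2. Problem Formulation

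Let $\Omega=\mathbb R^n/\mathbb Z^n$ and $k>n$. The gray-box simulator solves

$$\partial_tu+\nabla\cdot F(u)=\nu\Delta u+\psi\quad\text{on }X. \tag{1}$$

The viscosity $\nu>0$, the source $\psi$ and the initial condition are known. The unknown flux $F:U\to\mathbb R^{k\times n}$ is real-analytic on a connected open set $U\subset\mathbb R^k$, and is otherwise arbitrary.

Write $q(c)=q_0+\sum_{j=1}^dc_jq_j$, with $q_j$ in a function space $\mathcal Q$ and $d\ge m_*$. We consider two types of control.

- **Initial control:** $u(0)=q(c)$ and $\psi=0$. Here $\mathcal Q=C^\infty(\Omega;\mathbb R^k)$.
- **Source control:** $u(0)$ is fixed and smooth, and $\psi=q(c)$. Here $\mathcal Q$ consists of the smooth maps $X\to\mathbb R^k$ supported in $[0,T]\times\overline\omega$, for a given nonempty open set $\omega\subset\Omega$.

A control $c$ is *admissible* if (1) has a smooth solution $u:X\to U$. A property holds for *generic* $q$ if it holds outside a meagre subset of $\mathcal Q^{d+1}$ in the $C^\infty$ topology.

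Given directions $e_1,\dots,e_m\in\mathbb R^d$, the sensitivities $v_i=\partial_{e_i}u$ are the limits of the corresponding finite differences. They solve

$$\partial_tv_i+\nabla\cdot\big(DF(u)v_i\big)=\nu\Delta v_i+\partial_{e_i}\psi. \tag{2}$$

A twin model is (1) with $F$ replaced by any smooth $\tilde F$ on $\mathbb R^k$ that is bounded together with each of its derivatives. This class contains the sigmoid expansions of [1]. With norms in $L^2(X)$, define

$$\mathcal M=\|\tilde u-u\|^2+\sum_{i=1}^m\|\tilde v_i-v_i\|^2,\qquad \mathcal E=\max_{1\le j\le d}\|\partial_{c_j}\tilde u-\partial_{c_j}u\|. \tag{3}$$

The quantity $\mathcal E$ is the largest error in a gradient component over the linear objectives of unit norm. For any smooth objective $\xi=\int_Xf(u,c;t,x)$, the chain rule bounds the gradient error by $C(\mathcal E+\mathcal M^{1/2})$, where $C$ depends on a bound for $\tilde u$. The problem is to find the least $m$ for which $\mathcal M$ controls $\mathcal E$.

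## 3. Literature Review

### 3.1 Flux and Coefficient Identification

Holden, Priuli and Risebro [2] reconstruct a scalar flux in one dimension from Riemann problems. Duan, Jiang, Liu and Peng [3] extend this to $2\times2$ systems with two univariate unknown functions. In both, the number of experiments grows with the desired accuracy. Identification of a PDE from one solution is studied in [4, 5]. Recent work shows that one random experiment often identifies a model within a finite-dimensional class [6, 7]. Our twin models form an infinite-dimensional class.

The closest infinite-dimensional results concern elliptic coefficients and internal data [8, 9]. They use enough solutions to invert a matrix at each point. Applied directly to (2), that approach treats the coefficients of $v_i$ and $\nabla v_i$ as unknowns and uses $k(n+1)$ sensitivities. It also needs the matrix to be invertible everywhere.

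### 3.2 Gradients Without the Adjoint

Curtis, Powell and Reid [10] recover a sparse Jacobian from a few finite differences designed for its sparsity pattern. Boullé, Halikias, Otto and Townsend [11] approximate non-self-adjoint operators from forward queries, with a sample size that depends on the accuracy. Adding sensitivities to a training loss is an established technique; see, for example, [12]. We know of no earlier result that determines how many sensitivities a conservation law requires.

### 3.3 Algebraic Solvability

Gromov [13, §2.3.8] showed that a generic underdetermined linear differential operator has a right inverse that is itself a differential operator. Coron and Lissy [14] applied this idea in control theory. We use Gromov's counting argument for one of the lower bounds.

His genericity theorem does not give our upper bound, because our coefficients are constrained by (1) and (2). Instead, we differentiate a compatibility condition with respect to its coefficients. This adapts the classical way of reading a common root from the derivatives of a resultant; see [15] for differential versions with generic coefficients. The passage to generic controls is a transversality argument in the manner of Thom, and infinite rank plays a role similar to the one it has in [7].

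Section 4 explains the count and states the theorems. Section 5 gives examples, and the Appendix contains the proofs.

## 4. Determine the Gradient by Using a Few Sensitivities

### 4.1 Approach

Let $G:U\to\mathbb R^n$ be one row of $\tilde F-F$, and let $B=DG(u)$. Substituting the gray-box data into the corresponding row of the twin equations leaves the residuals

$$r_0=\nabla\cdot G(u),\qquad r_i=\nabla\cdot(Bv_i),\quad i=1,\dots,m. \tag{4}$$

By uniqueness for (1) and (2), $\mathcal M=0$ exactly when the residuals of all rows vanish.

Number the components of $u$ from $0$ to $k-1$, and let $E_0,\dots,E_{k-1}$ be the standard basis. Put

$$J=\det(\partial_\mu u^\gamma)_{0\le\mu,\gamma\le n},\qquad \ell=k-n-1.$$

Repeated indices $\mu\in\{0,\dots,n\}$ and $\beta\in\{n+1,\dots,k-1\}$ are summed. Where $J\ne0$, write

$$v_i=a_i^\mu\,\partial_\mu u+b_i^\beta E_\beta, \tag{5}$$

and set $g=G(u)$, $h_\beta=BE_\beta$ and $\eta_\beta=\nabla\cdot h_\beta$. The matrix $B$ is determined by

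$$B\,\partial_\mu u=\partial_\mu g,\qquad BE_\beta=h_\beta. \tag{6}$$

The residuals vanish exactly when

$$\begin{aligned}
\nabla\cdot g&=0,\\
\nabla\cdot h_\beta-\eta_\beta&=0,\\
\nabla a_i^\mu\cdot\partial_\mu g+\nabla b_i^\beta\cdot h_\beta+b_i^\beta\eta_\beta&=0,\qquad i=1,\dots,m.
\end{aligned} \tag{7}$$

Indeed, the left sides equal $r_0$, $0$ and $r_i-a_i^\mu\partial_\mu r_0$.

System (7) has $m_*+\ell$ scalar unknowns and $m+1+\ell$ equations. It first becomes overdetermined at $m=m_*$. An overdetermined system can still have many solutions, so this count proves nothing yet. The main step is to show that the one extra equation yields a formula for $B$.

### 4.2 Sufficiency

Let $\mathcal P$ be the ring of polynomials in the indeterminates $\partial_x^\alpha u$ ($\alpha\neq0$) and $\partial_x^\alpha v_i$ ($i\le m_*$), with coefficients analytic in $u\in U$. It is an integral domain. The chain rule and the source-free equations (1)–(2) define commuting derivations $\partial_0,\dots,\partial_n$ on it. Where sources are present, we use the *forced version* of $\mathcal P$, in which all space-time derivatives of $\psi$ and of the $\partial_{e_i}\psi$ are additional indeterminates.

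**Lemma 1.** *Let $m=m_*$. There are a nonzero $P\in\mathcal P$ and matrix-valued linear differential operators $M_i$ in $(t,x)$, with coefficients in $\mathcal P$, such that*

$$P\,B=\sum_{i=0}^{m_*}M_i\,r_i \tag{8}$$

*for every smooth $G$ and all local smooth solutions of the source-free equations (1)–(2). The same holds with sources, for the forced version of $\mathcal P$.*

The factor $P$ may vanish at some points. Generically it vanishes only to finite order, which costs arbitrarily little in the stability exponent.

**Theorem 1.** *Consider initial control. For generic $q$, the following holds at every admissible $c$ and for any linearly independent $e_1,\dots,e_{m_*}$. For every $\theta\in(0,\frac12)$ there is an integer $s$ such that every twin model with $\|\tilde F\|_{C^s}\le R$ satisfies*

$$\sup_X|D\tilde F(u)-DF(u)|+\mathcal E\le C\,\mathcal M^\theta. \tag{9}$$

*The constant $C$ depends on the twin model only through $R$.*

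Lemma 1 and Theorem 1 are proved in Appendices 7.1 and 7.2. Three features of the theorem matter for optimization.

Firstly, there are no exceptional controls or directions. An optimizer may choose both adaptively.

Secondly, $\mathcal M$ is a squared norm, so (9) is almost a Lipschitz estimate.

Thirdly, actual finite differences suffice. Suppose the twin model matches the $m_*+1$ runs at $c$ and $c+\delta e_i$ to within $\delta^2$ in $L^2$. Taylor's theorem gives $\mathcal M\le C\delta^2$. Hence all $d$ gradient components have error $O(\delta^{2\theta})$, which is almost the order of $d$ one-sided differences.

The number of sensitivities does not increase when the control is localized, as it is at a well.

**Theorem 2.** *Consider source control in any nonempty open set $\omega$. There is an integer $s$ such that, for generic $q$, the following holds at every admissible $c$ and for any linearly independent $e_1,\dots,e_{m_*}$. Along any sequence of twin models bounded in $C^s$ with $\mathcal M\to0$, the left side of (9) tends to zero. In particular, $\mathcal M=0$ implies that the whole gradient is exact.*

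Appendix 7.3 contains the proof.

### 4.3 Necessity

Call $p\in X$ a *simple point* if the space-time differential of $u$ is injective at $p$ and the value $u(p)$ is taken nowhere else.

**Theorem 3.** *Consider either type of control, and let $m\le m_*-2$. If $u$ has a simple point, then for any $m$ directions there is a twin model with*

$$\mathcal M=0\qquad\text{and}\qquad D\tilde F(u)\not\equiv DF(u).$$

*If $q$ is generic in the sense of Theorem 1 or 2, the directions $e$ with $\partial_e\tilde u=\partial_eu$ form a subspace of dimension less than $m_*$. In particular, $\mathcal E>0$.*

*For initial control with $k\ge n+2$ and fixed $c$, a simple point exists for generic $q$ whenever $c$ is admissible.*

In this situation two fluxes give identical data and different gradients. No method that knows only that the flux is smooth can tell them apart.

In the remaining case, system (7) is square.

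**Theorem 4.** *Consider initial control, and let $k\ge3$ and $m=m_*-1$. For every sufficiently small $T$ there is a nonempty open set of $q$ for which $c=0$ is admissible and whose generic members have the following property. Take $c=0$ and the first $m$ coordinate directions. For every $s$ and every $\theta>0$, there is a sequence of twin models, bounded in $C^s$, with*

$$\mathcal E>0\qquad\text{and}\qquad\mathcal M^\theta/\mathcal E\to0.$$

These two theorems are proved in Appendices 7.4 and 7.5. They hold for every $F$ allowed in Section 2. For $k\ge3$, therefore, $n(k-n)$ cannot be lowered in Theorem 1, even at the price of a smaller exponent.

## 5. Examples

### 5.1 Systems in One Dimension

For $n=1$ the count is $m_*=k-1$, and the mechanism can be checked by hand. If the residuals vanish, then $g=g(t)$ and $Bv_i=\gamma_i(t)$. Any $k+1$ vectors in $\mathbb R^k$ satisfy Cramer's relation, so

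$$\pi\,\partial_xu+\pi_0\,\partial_tu+\sum_{i=1}^{k-1}\pi_iv_i=0,$$

where the coefficients are signed $k\times k$ minors. Applying $B$ gives

$$\pi_0(t,x)\,g'(t)+\sum_i\pi_i(t,x)\,\gamma_i(t)=0.$$

If $\pi_0,\dots,\pi_{k-1}$ are linearly independent functions of $x$, then $g'$ and all the $\gamma_i$ vanish. Hence $B=0$ wherever the vectors span $\mathbb R^k$. This argument is special to one dimension, where a divergence-free field is constant.

### 5.2 Compressible Flow

The table lists the count for several systems, each with artificial viscosity $\nu\Delta u$ and with the entire flux treated as unknown.

| System | $n$ | $k$ | Pointwise inversion, $k(n+1)$ | Sharp count, $n(k-n)$ |
|---|---|---|---|---|
| Gas dynamics | 1 | 3 | 6 | 2 |
| Shallow water | 2 | 3 | 9 | 2 |
| Gas dynamics | 2 | 4 | 12 | 4 |
| Isentropic flow | 3 | 4 | 16 | 3 |
| Gas dynamics | 3 | 5 | 20 | 6 |
| Magnetohydrodynamics | 3 | 8 | 32 | 15 |

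## 6. Conclusions

This article determines how many finite differences a gray-box gradient costs. For $k\ge3$ viscous conservation laws in $n<k$ dimensions, $n(k-n)$ sensitivities generically determine all the others, and a smaller number does not give stability in general. The upper bound comes from a differential identity for the flux Jacobian. The lower bounds come from flux perturbations that the data cannot see.

The results concern the continuous equation with positive viscosity. The constants are not explicit, and we make no claim about conditioning on a grid or about the limit $\nu\to0$. The lower bounds allow arbitrary smooth twin fluxes. Prior knowledge, such as an entropy or Galilean invariance, may reduce the count, and it would be useful to know by how much.

## 7. Appendix

We use three standard facts about semilinear parabolic systems.

- **(F1)** The admissible data form an open set, on which the solution depends smoothly on the data.
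- **(F2)** Twin solutions exist on all of $X$. For each $j$ there is an $s$ such that $\tilde u$ and its first two $c$-derivatives are bounded in $C^j(X)$ in terms of the data and $\|\tilde F\|_{C^s}$.
- **(F3)** If $\partial_ty+\nabla\cdot(Ay)-\nu\Delta y=f_0+\nabla\cdot f_1$ and $y(0)=0$, then $\|y\|\le C(\|f_0\|+\|f_1\|)$. The constant depends only on $\nu$, $T$ and $\|A\|_\infty$.

### 7.1 Lemma 1

Proof: Let $m=m_*$, and let $K'$ be the fraction field of $\mathcal P$. Let $K\subset K'$ be the subfield generated by everything except the indeterminates $\partial_x^\alpha v_m$. Both fields are closed under all $\partial_\mu$.

The element $J$ is nonzero. Indeed, $\nabla u$ and $\Delta u$ can be assigned independently at a point, and hence so can $\nabla u$ and $\partial_tu$. Thus $a_i,b_i\in K$ for $i<m$.

Let $\mathcal N$ be the $K$-vector space spanned by the formal derivatives of the components of $g,h_\beta,\eta_\beta$, modulo all derivatives of the equations (7) with $i<m$. Let $\mathcal D$ be the ring of differential operators with coefficients in $K'$. Then $\mathcal N'=K'\otimes_K\mathcal N$ is the left $\mathcal D$-module with the same generators and relations. Equation (6) defines elements $B^j_\gamma\in\mathcal N$. The last residual is

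$$z=\sum_{j,\gamma}\partial_j\big(v_m^\gamma B^j_\gamma\big)\in\mathcal N'.$$

We show that every $B^j_\gamma$ belongs to $\mathcal Dz$.

*Step 1: the symbol of the square system.* Give $\partial_t$ weight $2$ and each $\partial_j$ weight $1$. The graded ring of $\mathcal D$ is then the polynomial ring $K'[\tau,\zeta_1,\dots,\zeta_n]$. Give $g$ weight $0$, and give $h_\beta,\eta_\beta$ weight $2$. Let $\mathcal N'_j$ be the span of the derivatives of total weight at most $j$.

The leading parts of the relations are

$$\zeta\cdot g,\qquad\zeta\cdot h_\beta,\qquad\tau\nabla a_i^0\cdot g+\nabla b_i^\beta\cdot h_\beta+b_i^\beta\eta_\beta\quad(i<m). \tag{10}$$

They form a square matrix. Its determinant $\Pi(\tau,\zeta)$ is homogeneous of some weight $w$. By Cramer's rule, $\Pi$ annihilates the graded module $\operatorname{gr}\mathcal N'$. We claim that

$$\Pi(\nu|\zeta|^2,\zeta)\ne0\quad\text{in }K'[\zeta]. \tag{11}$$

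Take $\zeta=(1,0,\dots,0)$ and $\tau=\nu$. The first two groups in (10) eliminate $g^1$ and the $h^1_\beta$, leaving $m_*-1$ unknowns. At a jet of $u$ with $J\ne0$, the map

$$(v_i,\nabla v_i)\mapsto(a_i,b_i,\nabla a_i,\nabla b_i)$$

is a linear bijection. So the last $m_*-1$ rows can be arbitrary linear forms in the remaining unknowns. This proves (11).

*Step 2: a compatibility condition.* Choose $\Theta\in\mathcal D$ with leading symbol $\Pi$. Then $\Theta\mathcal N'_j\subset\mathcal N'_{j+w-1}$ for all $j$.

Give $\mathcal Dz$ the filtration induced from $\mathcal N'$. Its graded module is a submodule of the finitely generated module $\operatorname{gr}\mathcal N'$. By Hilbert's basis theorem, it is generated by the leading parts of finitely many elements $S_1z,\dots,S_Lz$. Let $j_0$ bound the weights of $S_1,\dots,S_L$. By induction on $j$, each element of $\mathcal Dz\cap\mathcal N'_j$ has the form $S'z$ with $S'$ of weight at most $j+j_0$.

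Since $z\in\mathcal N'_3$, we get $\Theta^jz=S'z$ with $S'$ of weight at most $3+j(w-1)+j_0$. This is less than $jw$ when $j>3+j_0$. For such a $j$, the operator $S=\Theta^j-S'$ has weight $N=jw$ and leading symbol $\Pi^j$, and it satisfies

$$Sz=0. \tag{12}$$

*Step 3: differentiating the compatibility condition.* Write $S=\sum_\alpha s_\alpha\partial^\alpha$, with $\alpha=(\alpha_0,\alpha')$. Fix a component $\gamma$ and a spatial multi-index $\kappa$ with $|\kappa|=N+1$. Let $\delta$ be the partial derivative on $K'$ with respect to the indeterminate $\partial_x^\kappa v_m^\gamma$. It is $K$-linear, so it acts on the first factor of $K'\otimes_K\mathcal N$. Applying it to (12) gives

$$\sum_\alpha s_\alpha\,\delta(\partial^\alpha z)=-\sum_\alpha(\delta s_\alpha)\,\partial^\alpha z\in\mathcal Dz. \tag{13}$$

By (2), $\partial_tv_m-\nu\Delta v_m$ is affine in $(v_m,\nabla v_m)$ with coefficients in $K$. Hence $\partial^\alpha z$ is affine in the spatial derivatives of $v_m$, with coefficients in $\mathcal N$. Its part of highest order is

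$$\sum_{i=1}^n\sum_{\gamma'}\big((\nu\Delta)^{\alpha_0}\partial_x^{\alpha'}\partial_iv_m^{\gamma'}\big)\,B^i_{\gamma'}.$$

Only the $\alpha$ of weight $N$ therefore contribute to the left side of (13). That side is the coefficient of $\zeta^\kappa$ in the homogeneous polynomial

$$\Pi(\nu|\zeta|^2,\zeta)^j\sum_{i=1}^n\zeta_iB^i_\gamma. \tag{14}$$

Since $\kappa$ was arbitrary, (14) vanishes in $(\mathcal N'/\mathcal Dz)[\zeta]$. This is a free $K'[\zeta]$-module, because $\mathcal N'/\mathcal Dz$ is a $K'$-vector space. By (11) we may cancel the first factor. Hence $B^i_\gamma\in\mathcal Dz$ for all $i$ and $\gamma$.

*Step 4: evaluation.* Each entry of $B$ is now a $K'$-linear combination of derivatives of $z$ and of the left sides of (7) with $i<m$. Substitute $g=G(u)$, $h_\beta=DG(u)E_\beta$ and $\eta_\beta=\nabla\cdot h_\beta$. This expresses $B$ through derivatives of $r_0,\dots,r_m$.

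Multiplying by a common denominator $P_1$, chosen divisible by $J$, gives an identity wherever $P_1\ne0$. Multiplying by $P_1$ once more makes it valid everywhere. This is (8) with $P=P_1^2$. The argument applies to both versions of $\mathcal P$. ∎

### 7.2 Theorem 1

For initial control, let $X'=X$. For source control, let $X'=(0,T)\times(\Omega\setminus\partial\omega)$, which is dense in $X$. In the latter case we use the forced version of Lemma 1 over $\omega$ and the source-free version outside $\overline\omega$.

**Lemma 2.** *Fix an admissible solution and $p\in X'$. As the control perturbation ranges over $\mathcal Q$, the solution $v$ of (2) attains every finite spatial jet at $p$. For source control with $p\in(0,T)\times\omega$, a finite space-time jet of the perturbation can be prescribed as well.*

Proof: In the last case, the prescribed jets and (2) determine the time derivatives of $v$ recursively. Choose $v\in C_c^\infty((0,T)\times\omega)$ with sufficiently many of these derivatives, and define the perturbation by (2).

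For the other cases we use two uniqueness theorems. Let $\phi$ be smooth and vector-valued on $[0,t_0)\times\Omega$, with $|\partial_t\phi+\nu\Delta\phi|\le C|\nabla\phi|$. Then $\phi\equiv0$ if either of the following holds:

- $\phi(0,\cdot)=0$ (backward uniqueness [16]);
- $\phi=0$ on $(0,t_0)\times\omega$ (unique continuation [17]).

Suppose the jet map at $p=(t_0,x_0)$ is not onto. Then $t_0>0$, and a nonzero distribution $\Lambda$ supported at $x_0$ annihilates every $v(t_0)$. Solve the adjoint of (2) backward from $\phi(t_0)=\Lambda$. The solution is smooth for $t<t_0$ and satisfies the inequality above.

By duality, the first condition holds for initial control and the second holds for source control. Thus $\phi=0$. Letting $t\uparrow t_0$ gives $\Lambda=0$, a contradiction. ∎

**Lemma 3.** *Let $Y$ be a finite-dimensional manifold, possibly with boundary. Let $\Phi$ be a smooth map from an open subset of $\mathcal Q^{d+1}\times Y$ to $\mathbb R^L$, with $L>\dim Y$. The set of $q$ for which some $y$ has $\Phi(q,y)=0$ and $\partial_q\Phi(q,y)$ onto is meagre.*

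Proof: Near such a pair, choose an $L$-dimensional subspace $W\subset\mathcal Q^{d+1}$ and a neighborhood $O\times Y_0$ on which $\partial_q\Phi|_W$ is invertible. Take $O$ open and $Y_0$ compact.

The set of $q\in O$ for which $\Phi(q,\cdot)$ has a zero in $Y_0$ is closed in $O$. By the implicit function theorem, its intersection with each translate of $W$ lies in a smooth image of a manifold of dimension $\dim Y<L$. Each such intersection is null, so the set is nowhere dense. By separability, countably many such neighborhoods suffice. ∎

Call a function *flat* at $p$ if it vanishes there together with all its spatial derivatives.

**Lemma 4.** *For generic $q$, every admissible $c$ and all independent $e_1,\dots,e_{m_*}$, the function obtained by evaluating $P$ on the data is not flat at any point of $X'$.*

Proof: Let $\mathbf w=(u,v_1,\dots,v_{m_*})$. In the forced case, append the sources and those of their time derivatives that occur in $P$. Then $P$ is a nonzero analytic function of a finite spatial jet of $\mathbf w$, on a connected domain. Denote its evaluation by $P[\mathbf w]$.

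Every finite spatial jet of $\mathbf w$ at $p\in X'$ depends submersively on $q$. Indeed, $q(c),\partial_{e_1}q(c),\dots,\partial_{e_{m_*}}q(c)$ can be varied independently. The derivative of the jet with respect to them is block triangular, and its diagonal blocks are onto by Lemma 2.

Suppose $P[\mathbf w]$ is flat at $p$. By analyticity, some iterated partial derivative of $P$ in the jet variables is nonzero at the jet of $\mathbf w$. Hence there is an iterated partial derivative $Q$ of $P$, possibly $P$ itself, with two properties:

- $Q[\mathbf w]$ is flat at $p$;
- $Q'[\mathbf w]$ is not flat at $p$, for some first partial derivative $Q'$ of $Q$.

Expanded in formal power series in $x$ at $p$, the linearization of $\mathbf w\mapsto Q[\mathbf w]$ is therefore a nonzero differential operator.

Such an operator has infinite rank on polynomials. Otherwise, its iterated commutators with the coordinate functions would also have finite rank. On a suitable component, one of these commutators is multiplication by a nonzero power series, which is injective.

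Consequently, for any $L$, there are $L$ functions $\partial_x^\alpha Q$ that vanish at the jet of $\mathbf w$ and have independent differentials there. Let $Y$ be the manifold of tuples $y=(p,c,e_1,\dots,e_{m_*})$, and take $L>\dim Y$. Let $\Phi(q,y)$ consist of the values of these $L$ functions. Then $\Phi(q,y)=0$ and $\partial_q\Phi(q,y)$ is onto. There are only countably many choices of $Q$ and of the multi-indices, so Lemma 3 completes the proof. ∎

**Lemma 5.** *Suppose $f\in C^\infty(X)$ is nowhere flat. There is an integer $l$ such that, for $j>l$ and $\|b\|_{C^j}\le R$,*

$$\|b\|_\infty\le C(f,j,R)\,\|fb\|_\infty^{1-l/j}.$$

Proof: By compactness, there is an $l$ for which $\max_{|\alpha|\le l}|\partial_x^\alpha f|$ has a positive lower bound on $X$. Fix $(t,x)$ and $0<\rho\le1$. Let $f_\rho(y)$ and $b_\rho(y)$ be the Taylor polynomials of degree $j-1$ of $f(t,x+\rho y)$ and $b(t,x+\rho y)$. In the supremum norm on the unit ball,

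$$\|f_\rho\|\ge\rho^l/C,\qquad\|f_\rho b_\rho\|\le\|fb\|_\infty+C\rho^j.$$

Polynomials of bounded degree satisfy $\|f_\rho\|\,\|b_\rho\|\le C\|f_\rho b_\rho\|$, by compactness and the absence of zero divisors. Thus

$$|b(t,x)|\le C\rho^{-l}\big(\|fb\|_\infty+\rho^j\big).$$

Optimizing over $\rho$ gives the result. ∎

Proof of Theorem 1: Take $q$ as in Lemma 4. Choose $\theta'\in(\theta,\frac12)$, and let $j$ bound the orders of the $M_i$. For $s$ large, (F2) and interpolation between $L^2$ and a high Sobolev norm give

$$\|\tilde u-u\|_{C^{j+2}}+\sum_i\|\tilde v_i-v_i\|_{C^{j+2}}\le C\mathcal M^{\theta'}.$$

Subtracting the twin equations shows that $r_0$ and $r_i$ are components of

$$(\partial_t-\nu\Delta)(u-\tilde u)+\nabla\cdot\big(\tilde F(u)-\tilde F(\tilde u)\big),$$

$$(\partial_t-\nu\Delta)(v_i-\tilde v_i)+\nabla\cdot\big(D\tilde F(u)v_i-D\tilde F(\tilde u)\tilde v_i\big),$$

respectively. Hence

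$$\|r_i\|_{C^j}\le C\mathcal M^{\theta'},\qquad i=0,\dots,m_*. \tag{15}$$

Lemma 1 gives $\|P[\mathbf w]B\|_\infty\le C\mathcal M^{\theta'}$. By Lemmas 4 and 5, after increasing $s$, we get $\|B\|_\infty\le C\mathcal M^\theta$. Applied to every row, this bounds the first term of (9).

It follows that $\|D\tilde F(\tilde u)-DF(u)\|_\infty\le C\mathcal M^\theta$. For any direction $e$, the difference $y=\partial_e\tilde u-\partial_eu$ has zero initial data and solves

$$\partial_ty+\nabla\cdot(DF(u)y)-\nu\Delta y=-\nabla\cdot\big((D\tilde F(\tilde u)-DF(u))\,\partial_e\tilde u\big). \tag{16}$$

Now (F2) and (F3) bound $\mathcal E$. ∎

### 7.3 Theorem 2

Proof: Take $q$ as in Lemma 4. Choose $s$ so that (15) holds with $\theta'=\frac14$ and with $j$ bounding the orders in both versions of (8). The derivation of (15) is unchanged, because the sources cancel.

If $\mathcal M\to0$, then (8) gives $B\to0$ at every point of $X'$ where $P[\mathbf w]\ne0$. These points are dense in $X$ by Lemma 4. The matrices $B$ are uniformly Lipschitz, so $B\to0$ uniformly. Equation (16) then gives $\mathcal E\to0$. ∎

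### 7.4 Theorem 3

Being a simple point is an open condition on $p$ and on $u\in C^1$. Indeed, injectivity on a fixed neighborhood of $p$ persists under small perturbations, and the image of the complement stays away from $u(p)$.

The next lemma turns solutions of (7) into fluxes. We extend $u$ smoothly a little beyond $t=0$ and $t=T$.

**Lemma 6.** *Let $\Gamma\subset X$ be a compact set of simple points at which $J\ne0$. It has an open neighborhood $V$ with the following property. For all $g,h_\beta\in C_c^\infty(V;\mathbb R^n)$ there is a $G\in C_c^\infty(\mathbb R^k;\mathbb R^n)$ that vanishes near $u(X\setminus V)$ and satisfies*

$$G(u)=g,\quad DG(u)E_\beta=h_\beta\ \text{ on }V,\qquad\|G\|_{C^s}\le C_s\|(g,h)\|_{C^s}.$$

Proof: The map $\Psi(p,z)=u(p)+z^\beta E_\beta$, with $z\in\mathbb R^\ell$, is a local diffeomorphism near $\Gamma\times\{0\}$ and is injective on that set. It is therefore a diffeomorphism on some neighborhood $V_1\times\{|z|<\rho_1\}$.

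The compact sets $u(X\setminus V_1)$ and $u(\Gamma)$ are disjoint. Choose a relatively compact smaller neighborhood $V\times\{|z|<\rho\}$ whose image misses $u(X\setminus V_1)$. By injectivity of $\Psi$, it also misses $u(X\setminus V)$. Set

$$G(\Psi(p,z))=\chi_0(z)\big(g(p)+z^\beta h_\beta(p)\big),$$

where $\chi_0$ is a cutoff supported in $|z|<\rho$ and equal to one near zero. Extend $G$ by zero. ∎

The *twin model associated with $G$* has flux $\chi F$ with $G$ added to its first row, where $\chi\in C_c^\infty(U)$ equals one near $u(X)$.

Proof of Theorem 3: By openness, there is an interior simple point. Reorder the components so that $J\ne0$ there, and take $V$ from Lemma 6 inside the interior of $X$.

Write (7) as $\mathcal Ly=0$. It has $N_1=m_*+\ell$ unknowns and $N_2=m+1+\ell<N_1$ equations. Following Gromov [13], we seek a column $\mathcal S$ of differential operators of order at most $j$ with $\mathcal L\mathcal S=0$.

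The adjoint equation $\mathcal S^*\mathcal L^*=0$ contains no derivatives of the coefficients of $\mathcal S^*$. At each point, it is a homogeneous linear algebraic system with

$$N_1\binom{j+n+1}{n+1}\ \text{unknowns}\qquad\text{and}\qquad N_2\binom{j+n+2}{n+1}\ \text{equations}.$$

For large $j$ there are more unknowns than equations. On a small ball where the rank is maximal, there is a smooth, nowhere vanishing solution. For a suitable test function $\phi$ on that ball, $y=\mathcal S\phi$ is a nonzero, compactly supported solution of (7).

Since $\eta_\beta=\nabla\cdot h_\beta$, the pair $(g,h)$ is nonzero. Lemma 6 gives a $G$ whose residuals vanish on $X$, so the associated twin model has $\mathcal M=0$. By (6) and the compact support of $g$, we have $DG(u)\not\equiv0$.

The directions $e$ with $\partial_e\tilde u=\partial_eu$ form a subspace. For generic $q$, if it contained $m_*$ independent vectors, Theorem 1 or 2 would force $DG(u)=0$. Its dimension is therefore less than $m_*$.

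For the last assertion, fix $p=(0,x_0)$. The condition $J(p)\ne0$ is open and dense, because $J$ is a nonzero analytic function of the second-order jet of $q(c)$.

For $p'\ne p$, the map $q\mapsto u(p)-u(p')$ is a submersion. To see this, perturb the initial data by bounded bumps with any fixed value at $x_0$ and shrinking support. The response at $p'$ tends to zero, by parabolic smoothing if $p'$ has positive time, and trivially otherwise. The image of the derivative is thus a dense subspace of $\mathbb R^k$, hence all of it. Since $k>n+1$, Lemma 3 with $Y=X\setminus\{p\}$ shows that $p$ is simple for generic $q$. ∎

### 7.5 Theorem 4

Proof: We treat one space dimension separately.

*Case $n=1$.* Take $\bar u\in U$, a small $\epsilon>0$, and

$$q_0=\bar u+\epsilon(\cos2\pi Nx,\ \sin2\pi Nx,\ 0,\dots,0).$$

At $t=0$, equation (1) gives $|J|=\nu\epsilon^2(2\pi N)^3+O(\epsilon^2N^2)$, which is nonzero for large $N$. Since $k\ge3$, a small perturbation makes $q_0$ an embedding.

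Set $q_i=E_{i+1}$ for $1\le i\le m=k-2$. For small $T$, every point of $X$ is simple, $J\ne0$, and the square matrix $(b_i^\beta)$ is invertible. These conditions are open in $q$.

Choose a nonzero $g=g(t)\in C_c^\infty(0,T)$, and solve $a_i^0g'+b_i^\beta h_\beta=0$ for $h$. Lemma 6 gives a $G$ with $\partial_xG(u)=0$, $DG(u)v_i=0$ and $DG(u)\not\equiv0$. Thus $\mathcal M=0$. For generic $q$, Theorem 1 gives $\mathcal E>0$, and a constant sequence of twin models suffices.

*Case $n\ge2$.* We construct a high-frequency approximate solution of (7) along a ray that touches $X$ only at $t=0$.

*Step 1: the data.* Choose $q_0$ so that its component $0$ attains its maximum only at $x=0$. Let its component $j$ equal $\bar u^j+\epsilon x_j$ near that point, for $1\le j\le n$. Adjust the Laplacian of component $0$ so that $\partial_tu^0\ne0$ at $p_0=(0,0)$. Then $J(p_0)\ne0$, and $p_0$ is simple for small $T$.

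Through (5), we may define $q_1,\dots,q_m$ near $x=0$ by prescribing $a_i$ and $b_i$ at $t=0$. Use the following list, in which all unmentioned coefficients are zero:

- for each $\beta$, the $n$ choices $b^\beta=1,\ x_2,\ \dots,\ x_n$;
- the $n-2$ choices $a^0=x_3,\dots,x_n$;
- the single choice $a^0=x_1$, $a^1=-x_2^2/2$.

The list has $n\ell+n-1=m$ entries. Extend $u$ and the $v_i$ smoothly to small negative times.

*Step 2: a tangent ray.* Let $\varepsilon=1/(\mathrm i\lambda)$ with $\lambda$ large. Put $g=\varepsilon\hat g$, and multiply the second line of (7) by $\varepsilon$. For $y=(\hat g,h,\eta)$, the system becomes

$$(\varepsilon A^\mu\partial_\mu+A'+\varepsilon A'')\,y=0, \tag{17}$$

with real square matrices. Let $\sigma=\tau A^0+\sum_j\zeta_jA^j+A'$.

At $t=0$, the matrix $\sigma$ is block diagonal. The block of $(h_\beta,\eta_\beta)$ has the rows

$$\zeta\cdot h_\beta,\qquad\eta_\beta,\qquad h_\beta^j+x_j\eta_\beta\quad(j\ge2).$$

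The block of $\hat g$ has the rows

$$\zeta\cdot\hat g,\qquad\tau\hat g^j\quad(j\ge3),\qquad\tau\hat g^1-x_2\zeta_1\hat g^2.$$

Near $\tau=1$ and $\zeta=(1,0,\dots,0)$, we can therefore write

$$\det\sigma=\pm\zeta_1^\ell\tau^{n-2}H,\qquad H|_{t=0}=\tau\zeta_2+x_2\zeta_1^2.$$

At this covector over $p_0$, we have $H=H_\tau=0$, and the kernel of $\sigma$ is the $\hat g^2$ axis. The Hamiltonian flow of $H$ satisfies

$$\dot t=0,\qquad\ddot t=-1,\qquad\dot x_2=1.$$

The Jacobian of $(H,H_\tau)$ with respect to $(x_2,\zeta_2)$ is invertible there. So for all $q$ in an open neighborhood, there is a nearby covector over a simple point of $\{t=0\}$ at which $H=\dot t=0$, $\ddot t<0$ and $\dot x_2\ne0$. Its null vector still has $\hat g\ne0$. Fix a generic $q$ in this neighborhood, and again call the point $p_0$.

*Step 3: geometric optics.* We use the construction of Lax [18]. Since $H_{\zeta_2}\ne0$, the equation $H(p,d\varphi)=0$ has a real solution near $p_0$ with $\varphi(p_0)=0$ and with $d\varphi(p_0)$ the chosen covector. The matrix $\sigma(p,d\varphi)$ has corank one. Let $\mathbf r$ and $\mathbf l$ be smooth real right and left null vectors. By Jacobi's formula, $(\mathbf lA^\mu\mathbf r)\partial_\mu$ is a nonzero multiple of the ray field $H_\tau\partial_t+H_\zeta\cdot\nabla$.

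Let $\mathcal T=A^\mu\partial_\mu+A''$, and seek $y=e^{\mathrm i\lambda\varphi}\sum_{j=0}^N\varepsilon^jy_j$ with

$$\sigma y_0=0,\qquad\sigma y_{j+1}=-\mathcal Ty_j.$$

At each stage, the solvability condition $\mathbf l\,\mathcal Ty_j=0$ is a linear transport equation along the rays for the $\mathbf r$-component of $y_j$. Prescribe its data on a transversal through $p_0$: a narrow real bump equal to one at $p_0$ for $j=0$, and zero for $j>0$.

All the $y_j$ are then supported in a thin tube about a short segment of the ray through $p_0$. Since $\dot t=0$ and $\ddot t<0$ at $p_0$, both ends of the tube lie in $t<0$. Cut off the amplitudes there. On $X$, the left side of (17) equals $\varepsilon^{N+1}e^{\mathrm i\lambda\varphi}\mathcal Ty_N$.

Take the real parts of $g,h,\eta$, and let $G_\lambda$ be given by Lemma 6. Its residuals (4) are $O(\lambda^{-N})$, and $\|G_\lambda\|_{C^s}\le C\lambda^s$. Moreover, $\partial_tg(p_0)$ tends to a nonzero limit. By (6), $|DG_\lambda(u(p_0))|$ is bounded below.

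*Step 4: failure of stability.* It suffices to treat large $s$. The twin models associated with $\lambda^{-s}G_\lambda$ are bounded in $C^s$. Applying (F3) to $\tilde u-u$ and then to each $\tilde v_i-v_i$ gives

$$\mathcal M\le C\lambda^{-2N}.$$

Now apply Theorem 1 with exponent $\frac14$ and the first $m_*$ coordinate directions. The mismatch for these directions is at most $\mathcal M+\mathcal E^2$, so

$$\lambda^{-s}\le C(\mathcal M+\mathcal E^2)^{1/4}.$$

Choose $N>\max(2s,\,s/\theta)$. For large $\lambda$ we obtain $\mathcal E\ge\lambda^{-2s}/C$. Therefore $\mathcal M^\theta/\mathcal E\le C\lambda^{2s-2N\theta}\to0$. ∎
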